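# Distributional Off-policy Evaluation without Realizability: The Exact Price of Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of return distributions from off-policy transitions. Hong, Qi and Wong (2024) obtained the rate $N^{-1/2}$ in expected energy distance for a realizable model on a finite state-action space. We keep their coverage assumption, with constant $C$, and remove both restrictions. Given $M$ arbitrary candidates on a general space, our estimator has inaccuracy at most $(1+\eta)\alpha_\star$ times that of the best candidate, plus $\tilde O(\log M/(\eta N))$, for every $\eta\in(0,1]$. Here

$$
\alpha_\star=\begin{cases}1/(1-\gamma C), & C\le \gamma^{-1/2},\\[2pt] 1+\gamma(C-1)/(1-\sqrt\gamma)^2, & C\ge\gamma^{-1/2}.\end{cases}\tag{1}
$$

This factor is optimal for every $C$ and every discount factor $\gamma$, and no rule that selects a single candidate attains it. We also determine when it must be paid. With $K$ state-action pairs, $\alpha_\star$ is unavoidable if $K/(N\log N)\to\infty$, while the factor $1$ is attainable if $K/(N\log N)\to0$.

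## 1 INTRODUCTION

Distributional reinforcement learning describes a policy by the law of its discounted return (Bellemare et al., 2017). In distributional off-policy evaluation (OPE), this law is estimated for each initial state-action pair from transitions collected under another policy.

Hong, Qi and Wong (2024), hereafter HQW, proposed the Energy Bellman Residual Minimizer (EBRM) for this task. Their main error bound (Theorem 3.3) has order $\sqrt{\log N/N}$ and does not need Bellman completeness. It does need a model containing the true return distributions, a finite number $K$ of state-action pairs, and $N\gtrsim K^2$. We ask what their coverage assumption allows when the model is wrong and the space is large.

### 1.1 Statistical Error Bound

In tabular problems, rates of order $1/N$ in energy distance are now known (Rowland et al., 2024; Kaya and Hashemi, 2026). The latter work obtains $\tilde O(\{p_{\min}(1-\gamma)^2N\}^{-1})$, where $p_{\min}\le1/K$ is the smallest sampling probability. On general spaces, the fitted methods FLE (Wu et al., 2023) and FDE (Hong et al., 2025) assume completeness. The continuous-space result of HQW assumes deterministic transitions.

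For expected returns, Xie and Jiang (2021) showed that realizability suffices under essentially the coverage condition used here. Their squared error has order $N^{-1/2}$. Their method partitions the space by discretizing candidate values, which does not directly extend to values that are distributions.

### 1.2 Relaxing Realizability

Under misspecification, the natural goal is an oracle inequality, which bounds the error by an *approximation factor* times the error of the best candidate, plus a vanishing remainder. The multi-step EBRM (HQW, Theorem 4.4) converges to the best candidate on a fixed finite space, under Lipschitz and quadratic-growth conditions.

Optimal factors for linear value functions were studied by Mou et al. (2023) and Amortila et al. (2023). Liu et al. (2025) select among arbitrary value functions under a matrix-conditioning assumption. The oracle inequalities of van der Laan et al. (2026) require either coercivity or accurate occupancy-ratio estimates. To our knowledge, the optimal factor for return distributions has not been determined, nor has the size of the space at which it appears.

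### 1.3 Origins Of The Techniques

Our estimator uses defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007). Building tests from the candidates follows Xie and Jiang (2021). Testing only where the disagreement exceeds a threshold follows Amortila et al. (2024). Our variance correction is inspired by the total-variance argument of Azar et al. (2013).

The threshold $N\log N$ is obtained with tools from the unseen-species problem: moment matching (Wu and Yang, 2019) and smoothed Good–Toulmin weights (Orlitsky et al., 2016). Zeng et al. (2024) proved a lower bound at this scale for treatment effects. A gap between selection and unrestricted estimation is known in density estimation (Bousquet et al., 2019).

### 1.4 Summary

(1) We find the best constant in the Bellman residual inequality of HQW for energy distance (Section 2). (2) Our main result is an oracle inequality with factor $\alpha_\star$ and a fast remainder on general spaces (Section 3). (3) We prove that $\alpha_\star$ is optimal and locate the transition to factor $1$ at $K\asymp N\log N$ (Section 4).

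**Table 1.** Guarantees for distributional OPE. OPT is the inaccuracy of the best candidate.

| Method | Space | Model assumption | Guarantee |
|---|---|---|---|
| EBRM | finite, or deterministic transitions | realizability | $\tilde O(N^{-1/2})$ |
| Multi-step EBRM | finite | Lipschitz, quadratic growth | converges to the best candidate |
| Kaya and Hashemi (2026) | finite | fine categorical grid | $\tilde O(1/(p_{\min}N))$ |
| FLE, FDE | general | completeness | converge to the truth |
| **Theorem 3.1** | general | none | $(1+\eta)\alpha_\star\mathrm{OPT}+\tilde O(\log M/(\eta N))$ |

## 2 OFF-POLICY EVALUATION IN ENERGY DISTANCE

### 2.1 Background

Let $\mathcal X=\mathcal S\times\mathcal A$ be a standard Borel space, let $\gamma\in(0,1)$, and put $\rho=\sqrt\gamma$. From $x\in\mathcal X$, the environment generates a reward $R\in\mathbb R^d$ and a next state. Appending an action drawn from the target policy $\pi$ gives the next pair $X'$, with law $q^\pi(\cdot|x)$. We observe $N$ independent transitions $(X_t,R_t,X_t')$ with $X_t\sim b_\mu$. The environment and $b_\mu$ are unknown.

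Let $g_{r,\gamma}(z)=r+\gamma z$. The return distributions $\Upsilon_\pi(x)$ form a fixed point of the operator

$$\mathcal T^\pi\Upsilon(x)=\mathbb E\{(g_{R,\gamma})_\#\Upsilon(X')\mid X=x\}.$$

For laws $P,Q$ with finite first moments, take independent $Z,Z'\sim P$ and $Y\sim Q$, and define

$$G(P)=\mathbb E\|Z-Z'\|,\qquad \mathcal E(P,Q)=2\mathbb E\|Z-Y\|-G(P)-G(Q).$$

The energy distance $\mathcal E(P,Q)$ equals $|P-Q|^2$ for a Hilbert norm $|\cdot|$ (Sejdinovic et al., 2013). It is at most twice the Wasserstein distance $\mathbb W_1$. For $d=1$ it is twice the squared $L_2$ distance between the distribution functions. The inaccuracy of $\Upsilon$ is $\bar{\mathcal E}(\Upsilon,\Upsilon_\pi)$, where

$$\bar{\mathcal E}(\Upsilon,\Upsilon')=\|\Upsilon-\Upsilon'\|_2^2=\int|\Upsilon(x)-\Upsilon'(x)|^2\,db_\mu(x).$$

Push-forward by $g_{r,\gamma}$ multiplies $|\cdot|$ by $\rho$. Hence

$$|\mathcal T^\pi\Upsilon(x)-\Upsilon_\pi(x)|\le\rho\int|\Upsilon-\Upsilon_\pi|\,dq^\pi(\cdot|x).\tag{2}$$

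**Assumption 2.1.** $q^\pi(\cdot|x)\le C\,b_\mu(\cdot)$ for every $x$.

**Assumption 2.2.** $\|R\|\le R_{\max}$ almost surely from every $x$.

Assumption 2.1 is the coverage assumption of HQW, and it forces $C\ge1$. Corollary 3.2 relaxes Assumption 2.2 to sub-Gaussian rewards.

Let $\mathcal P$ be the set of laws on the closed ball of radius $R_{\max}/(1-\gamma)$. It is convex and compact for $|\cdot|$, and it contains every $\Upsilon_\pi(x)$. Projection onto $\mathcal P$ cannot increase inaccuracy. We therefore take the candidates $\Upsilon_1,\dots,\Upsilon_M$ and all estimators to be measurable maps into $\mathcal P$, and we write

$$\mathrm{OPT}=\min_j\bar{\mathcal E}(\Upsilon_j,\Upsilon_\pi).$$

Rescaling rewards rescales $\mathcal E$ by the same factor. In constructions and proofs we normalize $R_{\max}=(1-\gamma)/4$ when convenient. Then $\mathcal E\le1$ and $G\le1/2$ on $\mathcal P$. The symbol $\lesssim$ hides universal constants.

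### 2.2 Expectation-extended Bellman Residual

Theorem 2.2 of HQW bounds the inaccuracy by a multiple of the Bellman residual. For energy distance, their multiple has order $C(1-\gamma)^{-3}$. The exact value is as follows (proof in Appendix A.1).

**Theorem 2.3.** *Let $B_\star\le8C/(1-\gamma)^2$ be the squared spectral norm of*

$$\mathbf A=\begin{pmatrix}1/(1-\rho)&\rho\sqrt{C-1}/(1-\rho)\\0&1\end{pmatrix}.$$

*Under Assumptions 2.1 and 2.2, every $\Upsilon$ with finite inaccuracy satisfies $\bar{\mathcal E}(\Upsilon,\Upsilon_\pi)\le B_\star\,\bar{\mathcal E}(\Upsilon,\mathcal T^\pi\Upsilon)$. For each $C$ and $\gamma$, no smaller constant is valid.*

Direct estimation of this residual needs repeated transitions from the same pair, which large spaces do not provide. Our estimator instead tests the residual in selected directions, and each test needs only one transition.

## 3 ENERGY BELLMAN RESIDUAL AGGREGATOR

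### 3.1 Testing The Bellman Residual

Both stages of the estimator use the following game. There is a finite set $\mathcal K$ of critics, each with initial capital $W_k=1$. In round $t$, critic $k$ has a continuous convex potential $\Phi_k(x,\cdot)$ on $\mathcal P$. A target $F:\mathcal X\to\mathcal P$ has been computed from earlier data. The forecast is

$$P_t(x)\in\arg\min_{P\in\mathcal P}\sum_{k\in\mathcal K}W_k\Phi_k(x,P),\tag{3}$$

chosen measurably by the measurable maximum theorem. We then read transition $t$ and form the backup $Y_t=(g_{R_t,\gamma})_\#F(X_t')$. Each capital is updated by $W_k\leftarrow W_k(1+\ell_{k,t})$, where

$$\ell_{k,t}=-\frac{d}{ds}\Phi_k\big(X_t,(1-s)P_t(X_t)+sY_t\big)\Big|_{s=0+}.$$

**Stage 1.** Let $L=\lceil\log N/(1-\rho)\rceil$ and $n=\lfloor N/(4L)\rfloor$. If $n=0$, output $\Upsilon_1$. Otherwise play $2L$ blocks of $n$ rounds, carrying the capitals across blocks.

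A critic is a tuple $(j,\zeta,\bar v,\tau_1,\dots,\tau_{2L})$. Here $j\le M$, the numbers $\zeta\in[1/N,1]$ and $\bar v\in[1/N,2N]$ are powers of two, and $\tau_l\in\{0,1/N,\dots,1\}$. With $\phi=2G-G^2$, its potential in block $l$ is

$$\Phi(x,P)=\frac{\zeta}{32\bar v}\int_0^{\psi(x,P)-\tau_l}\min(u_+,\bar v)\,du,\qquad\psi(x,P)=|P-\Upsilon_j(x)|-\zeta\phi(P).\tag{4}$$

Block $l$ uses the target $F_{l-1}$, where $F_0=\Upsilon_1$ and $F_l$ is the average forecast in block $l$. Set $\bar F=L^{-1}\sum_{l=L+1}^{2L}F_l$.

**Stage 2.** Play a new game on the remaining transitions, with target $\bar F$. The critics are pairs $(j,\beta)$, where $\beta\in[1/(6N),1/8]$ is a power of two. The potentials are $\frac\beta2|P-\Upsilon_j(x)|^2$. The output $\hat\Upsilon$ is the average forecast in this stage.

The output is a mixture of the candidates with weights that do not depend on $x$. The procedure uses no knowledge of $C$, $b_\mu$, OPT or the confidence level.

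The threshold in (4) lets a critic concentrate on the pairs where the forecast disagrees most with its candidate. The cap $\bar v$ limits this concentration to what a next-state law can achieve. The term $\zeta\phi$ offsets the variance of the backups.

### 3.2 Statistical Error Bound

**Theorem 3.1 (Inaccuracy without realizability).** *Suppose Assumptions 2.1 and 2.2 hold. Let $N\ge3$, $\delta\in(0,1)$ and $\Lambda=\log(M/\delta)+\log^2N/(1-\gamma)$. There is a universal constant $c_0$ such that, with probability at least $1-\delta$,*

$$\sqrt{\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)}\le\sqrt{\alpha_\star\,\mathrm{OPT}}+c_0\sqrt{\frac{C R_{\max}\Lambda}{(1-\gamma)^2N}}.$$

The proof is in Appendices A.2–A.4. Squaring gives the form in Table 1. Integrating over $\delta$ gives $\mathbb E\,\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\le\alpha_\star\mathrm{OPT}+o(1)$ for fixed $M$, uniformly over spaces and instances.

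The next statement (proof in Appendix A.5) specializes the theorem to the model assumptions of HQW. Let $\mathcal N(u)$ be the covering number of a model at radius $u$ in the metric $\sup_x\mathbb W_1$.

**Corollary 3.2.** *Suppose Assumption 2.1 holds, $\sup_x\mathbb E\{\exp(\|R\|^2/\sigma^2)\mid x\}\le2$, and the model contains $\Upsilon_\pi$. For every $u>0$ there is an estimator that satisfies, with probability at least $1-\delta$,*

$$\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\lesssim\frac{C}{(1-\gamma)^2}\Big[u+\frac{\sigma\sqrt{\log N}}{N}\Big\{\log\frac{\mathcal N(u)}\delta+\frac{\log^2N}{1-\gamma}\Big\}\Big].$$

For the Lipschitz $p$-parameter models of HQW, $u=1/N$ gives $\tilde O(p/N)$ in place of $\tilde O(N^{-1/2})$, with no dependence on $K$ or $p_{\min}$.

**Remark 3.3.** The first case of (1) reflects a difficulty specific to distributions. When $C=1$, the next pair has law $b_\mu$, and the expected return is $\mathbb E(R|x)+\gamma\mathbb ER/(1-\gamma)$. Estimating it is ordinary regression, with factor $1$. For distributions the optimal factor is $1/(1-\gamma)$, because the dependence between a reward and the subsequent return matters.

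## 4 OPTIMALITY IN NON-REALIZABLE SETTINGS

### 4.1 Large State-action Spaces

An *instance* is an environment and a law $b_\mu$ satisfying Assumptions 2.1 and 2.2. A *selector* is an estimator that returns one of the candidates.

**Theorem 4.1.** *Fix $C\ge1$, $\gamma\in(0,1)$, $R_{\max}>0$ and $1\le\alpha<\alpha_\star$. There exist $a>0$, $c_\alpha<\infty$ and two candidates, constant in $x$ and with $d=1$, with the following property. For all large $N$, all $K\ge c_\alpha N\log N$ and every estimator, some instance with $K$ states and one action satisfies*

$$\mathrm{OPT}\le a\qquad\text{and}\qquad\mathbb E\,\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\ge\alpha a.$$

*For selectors, the lower bound improves to $(2\alpha-1)a$.*

See Appendices B.1–B.2 for the proof. Thus the factor in Theorem 3.1 cannot be lowered, even at the cost of a more slowly vanishing remainder. Every selector, including both versions of EBRM, has factor at least $2\alpha_\star-1$ on such spaces.

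### 4.2 Multi-step Estimator For Smaller Spaces

When $K=o(N\log N)$, transitions can be joined into trajectories of the target policy, even though most pairs may never be observed.

Fix a step level $m\ge2$, and let $n=\lfloor N/(4m)\rfloor$ and $\theta=\log n/(8m)$. Take batches $\mathcal D_1,\dots,\mathcal D_m$ of $n$ transitions. For each $l=2,\dots,m$, take a further batch of independent Poisson$(n)$ size, and let $J_l(x)$ count its transitions from $x$. If the data run out, return $\Upsilon_1$. We estimate $1/b_\mu(x)$ by

$$\hat a_l(x)=n\,h(J_l(x)),\qquad h(i)=\frac{1-(-\theta)^{i+1}/(i+1)!}{i+1}.$$

The selector minimizes over $j$ the score

$$\hat S_j=\frac1{n^m}\sum_{t_1\in\mathcal D_1,\dots,t_m\in\mathcal D_m}\mathcal E\Big(\Upsilon_j(X_{t_1}),\delta_{\sum_l\gamma^{l-1}R_{t_l}}\Big)\prod_{l=2}^m\mathbf 1\{X'_{t_{l-1}}=X_{t_l}\}\,\hat a_l(X_{t_l}).$$

**Theorem 4.2.** *Fix $C,\gamma,R_{\max}$ and $M$, and let $K_N=o(N\log N)$. If $m\to\infty$ slowly enough, this selector satisfies $\mathbb E\,\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\le\mathrm{OPT}+o(1)$, uniformly over candidates and instances with $|\mathcal X|\le K_N$.*

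The proof is in Appendix B.3. Theorems 4.1 and 4.2 together show that $K/\log K$ is the order of the sample size needed to compete with the best candidate.

### 4.3 The Remainder Term

The coefficient of $\Lambda/N$ in Theorem 3.1 is optimal up to a universal constant. This follows from a standard two-point argument (Appendix B.4; compare Azar et al., 2013, and Kaya and Hashemi, 2026).

**Proposition 4.3.** *Let $C\ge4$, $\gamma\ge1/2$, $\delta<1/4$ and $N\ge C\log(1/(4\delta))/(1-\gamma)$. There are two candidates such that every estimator, on some instance with $\mathrm{OPT}=0$, satisfies with probability at least $\delta$*

$$\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\ge\frac{CR_{\max}\log(1/(4\delta))}{5000(1-\gamma)^2N}.$$

We do not know whether the term $\log^2N/(1-\gamma)$ in $\Lambda$ is necessary, or whether $\log M$ needs the same coefficient as $\log(1/\delta)$. Our results are statistical, and we make no claim of computational efficiency.

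## A PROOFS FOR SECTIONS 2 AND 3

Throughout, $c=\min(1,\rho C)$. We have $C>c^2$, and checking the two cases of (1) gives

$$\alpha_\star-1=\frac{\gamma(C-c^2)}{(1-c\rho)^2}=\frac{\gamma(C-c)^2}{(1-\rho)^2(C-c^2)},\qquad\frac1{C-c^2}\le\alpha_\star\le\frac{4C}{(1-\gamma)^2}.\tag{5}$$

### A.1 Proof Of Theorem 2.3

Let $e=|\Upsilon-\Upsilon_\pi|$, $f=|\Upsilon-\mathcal T^\pi\Upsilon|$ and $y=\sup_x\int e\,dq^\pi(\cdot|x)<\infty$. By (2), $e\le f+\rho y$. Let $\bar f$ and $s$ be the mean and standard deviation of $f$ under $b_\mu$. Each density $dq^\pi(\cdot|x)/db_\mu$ has mean $1$ and variance at most $C-1$. Therefore $(1-\rho)y\le\bar f+\sqrt{C-1}\,s$, and

$$\int e^2\,db_\mu\le(\bar f+\rho y)^2+s^2\le\|\mathbf A(\bar f,s)^\top\|^2\le B_\star\int f^2\,db_\mu.$$

For sharpness, take two states of masses $1/C$ and $1-1/C$, dropping the second if $C=1$. Both move to state $1$ with reward zero, so $\Upsilon_\pi=\delta_0$.

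Let $Q_k$ be the law on $[0,1]$ with survival function $\min\{1,(\gamma^k/z)^{1/2}\}$ for $0<z<1$, and let $\xi=Q_k-\delta_0$. Then $|\xi|^2=2\gamma^k\{1+k\log(1/\gamma)\}$. The distribution functions of $(g_{0,\gamma})_\#\xi$ and $\rho\xi$ agree on $[\gamma^k,\gamma)$, and integrating over the rest gives $|(g_{0,\gamma})_\#\xi-\rho\xi|^2=O(\gamma^k)$.

Take $\Upsilon(x)=\delta_0+e_x\xi$ with $e_x\in[0,1]$. As $k\to\infty$, the ratio of inaccuracy to residual tends to $\|e\|_2^2/\|f\|_2^2$, where $f_x=e_x-\rho e_1$. The map $f\mapsto e=f+\rho f_1/(1-\rho)$ has matrix $\mathbf A$ in the basis formed by the constant $1$ and the standardized indicator of state $1$. For $C=1$ it is multiplication by $1/(1-\rho)=\|\mathbf A\|$. The map preserves nonnegativity, so its norm is attained at some $f\ge0$, which we scale so that $e\le1$. ∎

### A.2 Bounding The Gains Of The Critics

Let $\Gamma_{k,t}$ be the conditional expectation of $\ell_{k,t}-2\ell_{k,t}^2$ given the transitions before round $t$.

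**Lemma A.1.** *Suppose that all payoffs in a game lie in $[-1/2,1/2]$. With probability at least $1-\delta$, we have $\sum_t\Gamma_{k,t}\le\log(|\mathcal K|^2/\delta)$ for all $k\in\mathcal K$.*

*Proof.* Since $Y_t\in\mathcal P$, first-order optimality in (3) gives $\sum_kW_k\ell_{k,t}\le0$. The total capital never increases, so $0<W_k\le|\mathcal K|$ throughout.

For $\ell\ge-1/2$ we have $(1+\ell)^{-1}\le1-\ell+2\ell^2$. The conditional mean of $(1+\ell_{k,t})^{-1}$ is therefore at most $e^{-\Gamma_{k,t}}$. Thus $\exp(\sum_t\Gamma_{k,t})/W_k$ is a nonnegative supermartingale starting at $1$. Markov's inequality and a union bound finish the proof. ∎

### A.3 One Round Of Stage 1

Expanding the definition of $G$ gives

$$G((1-s)P+sQ)=(1-s)G(P)+sG(Q)+s(1-s)\mathcal E(P,Q).\tag{6}$$

Hence $G$ and $\phi$ are concave on $\mathcal P$, and $0\le\phi\le1$. For fixed $\zeta$, the functional

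$$\Psi(\Upsilon)=\sup_x\int\big\{|\Upsilon-\Upsilon_\pi|-\zeta\phi(\Upsilon)\big\}\,dq^\pi(\cdot|x)$$

is convex and at most $1$.

**Lemma A.2.** *The payoffs of Stage 1 lie in $[-1/2,1/2]$. Consider a round $t$ with target $F$, and a critic $k$ with parameters $j,\zeta,\bar v$ and current threshold $\tau$. If $0<\kappa\le\bar v/C$ and $y\ge\rho\Psi(F)+(1-\rho)\zeta$, then*

$$\Psi(P_t)\le\tau+\frac{\bar{\mathcal E}(\Upsilon_j,\Upsilon_\pi)+C\kappa^2+(y-\tau)_+^2}{2\kappa}+\frac{32\bar v}{\zeta\kappa}\,\Gamma_{k,t}.$$

*Proof.* Condition on the past and on $X_t=x$, and denote this expectation by $\mathbb E_x$. Write $P=P_t(x)$, $Y=Y_t$, $\psi=\psi(x,P)$ and

$$\Delta=P-\Upsilon_j(x),\qquad e=P-\Upsilon_\pi(x),\qquad v=\min\{(\psi-\tau)_+,\bar v\},\qquad\beta=\frac{\zeta}{32\bar v}.$$

Let $u$ be a unit vector with $\Delta=|\Delta|u$. Note that $0\le v\le|\Delta|$.

*Step 1: the variance.* By (6), the payoff is $\ell=\beta v\{\langle u,P-Y\rangle+\zeta\dot\phi\}$, where

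$$
\begin{aligned}
\dot\phi&=2\{1-G(P)\}\{G(Y)-G(P)+\mathcal E(P,Y)\}\\
&=\phi(Y)-\phi(P)+\{G(Y)-G(P)\}^2+2\{1-G(P)\}\mathcal E(P,Y).
\end{aligned}
$$

The formula for $\ell$ also holds when $\Delta=0$, since then $v=0$. Put $s^2=\{G(Y)-G(P)\}^2+\mathcal E(P,Y)\le5/4$. The first line gives $|\dot\phi|\le3s$, and the second gives $\dot\phi\ge\phi(Y)-\phi(P)+s^2$. Since $\beta v\le\zeta/32$, we get $|\ell|\le4\beta vs\le1/2$ and $2\ell^2\le\zeta\beta vs^2$. Consequently

$$\ell-2\ell^2\ge\beta v\{\langle u,P-Y\rangle+\zeta\phi(Y)-\zeta\phi(P)\}.$$

We have $G(Y)=\gamma G(F(X_t'))$, so $\phi(Y)\ge\gamma\phi(F(X_t'))\ge\rho\phi(F(X_t'))-(1-\rho)$. Also $\mathbb E_xY=\mathcal T^\pi F(x)$. By (2) and the condition on $y$,

$$\mathbb E_x(\ell-2\ell^2)\ge\beta v\{\langle u,e\rangle-\zeta\phi(P)-y\}.\tag{7}$$

*Step 2: the misspecification.* Since $v\le|\Delta|$,

$$|\Delta-e|^2+2v\langle u,e\rangle=|\Delta|^2+|e|^2-2(|\Delta|-v)\langle u,e\rangle\ge(|\Delta|-|e|)^2+2v|e|.\tag{8}$$

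Put $a=\psi-\tau$ and $b=|e|-\zeta\phi(P)-\tau$, so that $a-b=|\Delta|-|e|$. The number $v$ is the projection of $a$ onto $[0,\bar v]$. For every $w\in[0,\bar v]$, it follows that

$$(a-b)^2+2vb-(2wb-w^2+v^2)=(a-b-v+w)^2+2(v-w)(a-v)\ge0.\tag{9}$$

Combining (7)–(9) gives

$$|\Delta-e|^2+\frac2\beta\mathbb E_x(\ell-2\ell^2)\ge2wb-w^2+v^2-2v(y-\tau)\ge2wb-w^2-(y-\tau)_+^2.$$

*Step 3: integration.* Fix $x_0$ and let $\nu=dq^\pi(\cdot|x_0)/db_\mu\le C$. Choose $w=\kappa\nu(x)$ and integrate over $x\sim b_\mu$. We have $\Delta-e=\Upsilon_\pi(x)-\Upsilon_j(x)$, $\int\nu\,db_\mu=1$ and $\int\nu^2\,db_\mu\le C$. Divide by $2\kappa$ and take the supremum over $x_0$. ∎

### A.4 Proof Of Theorem 3.1

Put $\epsilon=\sqrt{\mathrm{OPT}}$ and $r_N=\sqrt{C\Lambda/\{(1-\rho)N\}}$. Under our normalization, it suffices to prove $\|\hat\Upsilon-\Upsilon_\pi\|_2\le\sqrt{\alpha_\star}\,\epsilon+O(r_N)$. All implied constants in this proof are universal.

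Since $\mathcal E\le1$, we may assume $r_N\le1/4$ and $\alpha_\star\epsilon^2\le1$. Then $C\le N$, $N\ge4L$ and $nL\ge N/8$. In both games $\log|\mathcal K|=O(\log M+L\log N)$, and the payoffs of Stage 2 are at most $1/8$ in absolute value. By Lemma A.1, with probability at least $1-\delta$, every critic in both games satisfies

$$\sum_t\Gamma_{k,t}\le O(\Lambda).\tag{10}$$

We work on this event, and let $j$ index a best candidate.

**Stage 1.** Set

$$\kappa=\max\Big\{\frac{\epsilon}{\sqrt{C-c^2}},\frac1N\Big\},\qquad\Psi_\star=\frac{(C-c)\kappa}{1-\rho}.$$

By (5), $\kappa\le1$. The inequality $c\le\rho C$ and (5) give

$$c\kappa\le\rho\Psi_\star\le\sqrt{\alpha_\star-1}\,\epsilon+r_N^2.\tag{11}$$

Choose powers of two $\zeta\in[r_N,2r_N)$ and $\bar v\in[C\kappa,2C\kappa)$. Both are admissible.

With $j,\zeta,\bar v$ fixed, the payoffs in block $l$ depend on the critic only through $\tau_l$. Let $A_l$ be the maximum over $\tau_l$ of the sum of $\Gamma_{k,t}$ in that block. The threshold $1$ gives zero payoffs, so $A_l\ge0$. The maximizing thresholds together define one critic, so (10) gives $\sum_lA_l=O(\Lambda)$.

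Let $d_l=\{\Psi(F_l)-\Psi_\star\}_+$ and $y_l=\rho(\Psi_\star+d_{l-1})+(1-\rho)\zeta$. We claim that

$$\Psi(F_l)\le y_l+(C-c)\kappa+\frac1N+\frac{64CA_l}{\zeta n}.\tag{12}$$

If $y_l>1$, this follows from $\Psi\le1$. Otherwise $y_l-c\kappa\in[0,1]$ by (11). Let $\tau$ be the smallest grid point with $\tau\ge y_l-c\kappa$. Then $\tau\le y_l-c\kappa+1/N$ and

$$\epsilon^2+C\kappa^2+(y_l-\tau)_+^2\le(C-c^2)\kappa^2+C\kappa^2+c^2\kappa^2=2C\kappa^2.$$

Averaging Lemma A.2 over the block and using convexity of $\Psi$ proves (12).

Since $(C-c)\kappa=(1-\rho)\Psi_\star$, inequality (12) implies

$$d_l\le\rho d_{l-1}+(1-\rho)\zeta+\frac1N+\frac{64CA_l}{\zeta n}.$$

Iterate from $d_0\le1$ and average over $L<l\le2L$. Using $\rho^L\le1/N$, we obtain

$$\Psi(\bar F)-\Psi_\star\le\frac1N+\zeta+\frac1{(1-\rho)N}+\frac{64C\sum_lA_l}{\zeta nL(1-\rho)}=O(r_N).$$

Let $\xi=\mathcal T^\pi\bar F-\Upsilon_\pi$. By (2) and (11),

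$$\|\xi\|_2\le\rho\{\Psi(\bar F)+\zeta\}\le\sqrt{\alpha_\star-1}\,\epsilon+O(r_N).\tag{13}$$

**Stage 2.** Write $\Delta=P_t-\Upsilon_j$ and $e=P_t-\Upsilon_\pi$. The critic $k=(j,\beta)$ has payoff $\beta\langle\Delta(X_t),P_t(X_t)-Y_t\rangle$. Hence

$$\Gamma_{k,t}\ge\beta\langle\Delta,e-\xi\rangle_2-2\beta^2\|\Delta\|_2^2.$$

Using $\|\Delta-e\|_2=\epsilon$, $\|\Delta\|_2^2\le2\|\Delta-\xi\|_2^2+2\|\xi\|_2^2$ and $\beta\le1/8$, we get

$$\|e\|_2^2=\epsilon^2+\|\xi\|_2^2+2\langle\Delta,e-\xi\rangle_2-\|\Delta-\xi\|_2^2\le\epsilon^2+(1+8\beta)\|\xi\|_2^2+\frac2\beta\Gamma_{k,t}.$$

Let $y=\|\xi\|_2+8r_N\le3$, and choose the admissible power of two $\beta\in(r_N/(2y),r_N/y]$. Stage 2 has at least $N/2$ rounds. Convexity and (10) give

$$\|\hat\Upsilon-\Upsilon_\pi\|_2^2\le\epsilon^2+y^2+O(r_Ny)\le\epsilon^2+\{\|\xi\|_2+O(r_N)\}^2.$$

Substitute (13) and apply the triangle inequality in $\mathbb R^2$. ∎

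### A.5 Proof Of Corollary 3.2

Replace each reward by zero when its norm exceeds $R_{\max}=\sigma\sqrt{2\log N}$. Given any $x$, this happens with probability at most $2/N^2$, and $\mathbb E(\|R\|^2|x)\le\sigma^2$. By Cauchy–Schwarz, each return distribution moves by at most $u'=\sqrt2\sigma/\{(1-\gamma)N\}$ in $\mathbb W_1$.

Use the projection of a $u$-net as the candidate set. In the truncated problem, $\mathrm{OPT}\le2(u+u')$. Apply Theorem 3.1, the last inequality in (5), and the triangle inequality for $\|\cdot\|_2$. ∎

## B PROOFS FOR SECTION 4

### B.1 Two Chains With The Same Reward Marginal

Consider a finite set of types with probability vectors $\mu>0$ and $\nu$, numbers $r_i$, laws $Q_i^\pm$, and $\omega\in(0,1)$. For each sign $\sigma$, define a chain as follows. From type $i$, the next type is $i'\sim\nu$. The reward is $r_{i'}$ with probability $1-\omega$, and otherwise is an independent draw from $Q_i^\sigma$. Let $V_\sigma(i)$ be the return law, and put

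$$\bar V_\sigma=\sum_i\mu_iV_\sigma(i),\quad a_\sigma=\sum_i\mu_i|V_\sigma(i)-\bar V_\sigma|^2,\quad\bar a=\frac{a_++a_-}2,\quad\Delta_0=\frac{|\bar V_+-\bar V_-|^2}4.$$

**Lemma B.1.** *Let $1\le\alpha<\alpha_\star$. The chains can be chosen with rewards in $[-R_{\max},R_{\max}]$ so that:*

1. *$\nu\le C'\mu$, where either $C'<C$ or $C'=C=1$;*
2. *$\sum_i\mu_iQ_i^+=\sum_i\mu_iQ_i^-$;*
3. *$\bar a+\Delta_0>\alpha a$ for some $a>\max(a_+,a_-)$.*

*Proof.* By continuity of (1), choose $C'\ge1$ as in property 1 with $\alpha_\star(C')>\alpha$. In this proof, $c=\min(1,\rho C')$. Take types $0,\dots,k$ with

$$r_i=i,\qquad\nu_0=c,\qquad\nu_1=\dots=\nu_k=\frac{1-c}k,\qquad\mu_i=\frac{\nu_i}{C'}.$$

Add one type with $\nu$-mass zero and $\mu$-mass $1-1/C'$. Delete types of zero $\mu$-mass.

*Step 1: an extremal direction.* Identify signed measures of total mass zero with their distribution functions in $H=L_2(\mathbb R,2\,dz)$. Push-forward by $g_{i,\gamma}$ becomes the operator $U_if(z)=f((z-i)/\gamma)$. Its adjoint is $U_i^*w(z)=\gamma w(i+\gamma z)$, and $U_i/\rho$ is unitary.

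For $f\in L_2(\mu;H)$ let $Tf=\sum_i\nu_iU_if_i\in H$. Let $\bar T=\sum_i\nu_iU_i$, which has norm at most $\rho$.

Let $w$ be the unit vector proportional to $z^{-1/2}\mathbf 1\{\gamma^k\le z\le1\}$. Direct integration gives $|U_0^*w-\rho w|^2=2\gamma/k$. The functions $U_1^*w,\dots,U_k^*w$ have disjoint supports, so their average has norm $\rho/\sqrt k$. Hence $|\bar T^*w-c\rho w|\to0$ as $k\to\infty$.

The vector $T^*w$ has components $(\nu_i/\mu_i)U_i^*w$, squared norm $\gamma C'$, and $\mu$-mean $\bar T^*w$. Put

$$f=T^*w-\bar T^*w,\qquad\xi=(I-\bar T)^{-1}Tf.$$

Then $f$ has $\mu$-mean zero and $\|f\|^2\to\gamma(C'-c^2)$. Moreover, $\langle(I-\bar T^*)w,\xi\rangle=\langle T^*w,f\rangle=\|f\|^2$. By Cauchy–Schwarz and (5),

$$\frac{|\xi|^2}{\|f\|^2}\ge\frac{\|f\|^2}{|(I-\bar T^*)w|^2}\longrightarrow\frac{\gamma(C'-c^2)}{(1-c\rho)^2}=\alpha_\star(C')-1.$$

Fix $k$ so large that

$$\|f\|^2+|\xi|^2>\alpha\|f\|^2>0.\tag{14}$$

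*Step 2: realizing the direction.* When $\omega=0$, all types have the same return law $V_0$. Let $V_0'=(g_{0,\gamma})_\#V_0$. This law has compact support, so its characteristic function is analytic and nonzero almost everywhere. Convolution by $V_0'$ therefore has dense range in $H$.

Compactly supported step functions are dense in $H$, and they are the distribution functions of finitely supported measures of mass zero. We may thus replace $f_i$ by $p_i*V_0'$ for such measures $p_i$, and recompute $\xi$, while keeping (14). Centering ensures $\sum_i\mu_ip_i=0$.

Let $Q$ be uniform on the union of the supports of the $p_i$. Scale all $p_i$ by a common constant so that $Q_i^\pm=Q\pm p_i$ are probability laws. This preserves (14) and gives property 2.

*Step 3: small $\omega$.* Let $D_i=V_\sigma(i)-V_0$. The Bellman equation reads

$$D_i=(1-\omega)TD+\omega(Q*V_0'-V_0)+\sigma\omega f_i+\omega\,Q_i^\sigma*U_0\sum_{i'}\nu_{i'}D_{i'}.$$

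It implies $\max_i|D_i|\le\rho\max_i|D_i|+O(\omega)$, so $D=O(\omega)$. Therefore

$$D_i=TD+\omega(Q*V_0'-V_0)+\sigma\omega f_i+O(\omega^2).$$

The operator $T$ is a $\rho$-contraction for the maximum norm, and $T(f+\xi)=\xi$. Solving the equation gives

$$D_i=\omega(I-\bar T)^{-1}(Q*V_0'-V_0)+\sigma\omega(f_i+\xi)+O(\omega^2).$$

Thus $a_\pm=\omega^2\|f\|^2+O(\omega^3)$ and $\Delta_0=\omega^2|\xi|^2+O(\omega^3)$. For small $\omega$, property 3 follows from (14). Finally, rescale the rewards into $[-R_{\max},R_{\max}]$. ∎

### B.2 Proof Of Theorem 4.1

Fix the chains of Lemma B.1, and use the constant candidates $\bar V_+$ and $\bar V_-$. Put $\chi_i=\nu_i/\mu_i\le C$. Let $\eta\in(0,1)$ be small. Implied constants below may depend on the chains, but not on $\eta$ or $N$.

**Step 1: matching moments.** Set

$$n=2N,\qquad D=\lceil\log N\rceil,\qquad\lambda_1=\frac{D}{e^2(2+2C)},\qquad\lambda_0=\frac{\eta\lambda_1}{2D^2}.$$

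Let $f$ be a polynomial of degree at most $D$ with $f(0)=0$. Markov's polynomial inequality states that $\sup|f'|\le(2D^2/\lambda_1)\sup|f|$ on $[0,\lambda_1]$. Hence $|f|\le\eta\sup_{[0,\lambda_1]}|f|$ on $[0,\lambda_0]$. In particular, $|f(\lambda_0)|\le\eta\sup_{[\lambda_0,\lambda_1]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[\lambda_0,\lambda_1]$, of total variation norm at most $\eta$, such that

$$\int\lambda^t\,d\varsigma=\lambda_0^t\qquad(1\le t\le D).\tag{15}$$

**Step 2: a random instance.** Given $\sigma$, generate states as a Poisson process. Each state $z$ has a weight $\lambda_z$, a sign $s_z$, and an independent type $i_z\sim\mu$.

- *Regular* states have expected number $n/\lambda_0$, weight $\lambda_0$, and sign $\sigma$.
- *Decoy* states have weight intensity $n|\varsigma|(d\lambda)/\lambda$. Their sign is $-\sigma$ on the positive part of $\varsigma$ and $\sigma$ on its negative part.

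Let $b_\mu(z)\propto\lambda_z$. From every state, draw the next state $z'$ with probability proportional to $\lambda_{z'}\chi_{i_{z'}}$. The reward is $r_{i_{z'}}$ with probability $1-\omega$, and otherwise is drawn from $Q_{i_z}^{s_z}$.

Let $\Omega_0$ be the event on which three conditions hold. There are at most $3n/\lambda_0$ states. The decoys have total weight at most $2\eta n$. For each $i$, the regular states of type $i$ have total weight within $\eta n$ of $\mu_in$. These total weights have variance $O(n\lambda_1)$, so Chebyshev's inequality gives $\mathbb P(\Omega_0)\to1$.

Our prior is this construction conditioned on $\Omega_0$. Since $3n/\lambda_0=O(N\log N/\eta)$, a suitable $c_\alpha$ allows us to label the states by a uniformly random injection into $\{1,\dots,K\}$. Unused labels get mass zero, reward zero, and the common next-state law.

The coverage ratio is at most $C'\{1+O(\eta)\}$, and it equals $1$ when $C'=1$. Thus Assumption 2.1 holds for small $\eta$.

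The type and sign of the next state have a law within $O(\eta)$ of $\nu\otimes\delta_\sigma$ in total variation. Coupling trajectories step by step gives $\mathbb W_1(\Upsilon_\pi(z),V_\sigma(i_z))=O(\eta)$ for regular $z$. Therefore

$$|\Upsilon_\pi(z)-V_\sigma(i_z)|=O(\sqrt\eta)\ \text{ for regular }z,\qquad\mathrm{OPT}\le a_\sigma+O(\sqrt\eta).\tag{16}$$

**Step 3: the data do not reveal $\sigma$.** Work first with the unconditioned construction. Give each state $z$ a Poisson$(\lambda_z)$ number of departures, marked by independent draws from $Q_{i_z}^{s_z}$. Independently, give it a Poisson$(\lambda_z\chi_{i_z})$ number of arrivals. Its *record* consists of the marks, the number of arrivals, and $r_{i_z}$ if there is an arrival.

The nonempty records form a Poisson process. Consider records with $j$ departures and $k$ arrivals. Between $\sigma=+$ and $\sigma=-$, their intensity differs by

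$$\sum_i\mu_i\sum_{l\ge0}\frac{\chi_i^k(-1-\chi_i)^l}{j!\,k!\,l!}\,\mathsf m_{j+k+l}\,\big\{(Q_i^+)^{\otimes j}-(Q_i^-)^{\otimes j}\big\},\qquad\mathsf m_t=n\int\lambda^{t-1}\,d(\delta_{\lambda_0}-\varsigma),$$

with an additional factor $\delta_{r_i}$ in each summand when $k\ge1$. Here we have expanded $e^{-\lambda(1+\chi_i)}$ as a power series.

Terms with $j=0$ vanish. The term $(j,k,l)=(1,0,0)$ vanishes by property 2. Terms with $2\le j+k+l\le D+1$ vanish by (15). Since $|\mathsf m_t|\le2n\lambda_1^{t-1}$, the total variation norm of the whole difference is at most

$$\frac{4n}{\lambda_1}\sum_{t\ge D+2}\frac{\{(2+2C)\lambda_1\}^t}{t!}\le\frac{4n}{\lambda_1}\sum_{t\ge D+2}e^{-t}\longrightarrow0.$$

By sharing the common part of their intensities, the two Poisson processes can be coupled to agree with probability $1-o(1)$.

The data can be simulated from the records. Assign distinct random labels to the records. Order the departures and the arrivals independently at random, pair the first $N$ of each, and toss the $\omega$-coins to obtain rewards. Given a configuration in $\Omega_0$, there are enough departures and arrivals with probability $1-o(1)$, and in that case the result has exactly the law of the data. The data laws under the two priors are therefore $o(1)$ apart in total variation.

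**Step 4: the inaccuracy.** Let $\tilde P$ be the value of $\hat\Upsilon$ at a uniformly chosen label that does not occur in the data. Condition on the unlabelled instance, the sampled states and the data. The label of each unobserved state is then uniform over the unobserved labels.

The decoys and the observed regular states have total mass $O(\eta+\lambda_0)=O(\eta)$. By (16),

$$\mathbb E_\sigma\bar{\mathcal E}(\hat\Upsilon,\Upsilon_\pi)\ge\mathbb E_\sigma\sum_i\mu_i|\tilde P-V_\sigma(i)|^2-O(\sqrt\eta)=a_\sigma+\mathbb E_\sigma|\tilde P-\bar V_\sigma|^2-O(\sqrt\eta).$$

For every $P$ we have $\frac12\sum_\sigma|P-\bar V_\sigma|^2\ge\Delta_0$. When $P$ is one of the candidates, this average equals $2\Delta_0$.

By Step 3, the inaccuracy averaged over $\sigma$ is at least $\bar a+\Delta_0-O(\sqrt\eta)-o(1)$. For selectors, $\Delta_0$ is replaced by $2\Delta_0$. Property 3 gives $\bar a+\Delta_0>\alpha a$, and hence $\bar a+2\Delta_0>(2\alpha-1)a$. Take $\eta$ small and then $N$ large. Every instance in the priors has $\mathrm{OPT}\le a$ by (16), and some instance attains the required inaccuracy. ∎

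### B.3 Proof Of Theorem 4.2

Fix $m$. The data run out with probability $o(1)$, so we may analyze the scores on an infinite sample. Write $b=b_\mu$, $\bar b=b+1/n$ and $\lambda=nb(x)$.

Let $X^{(1)}\sim b,X^{(2)},\dots$ be a trajectory of the target policy, with return $Z$ and $m$-step return $Z_m$. Put

$$S_j=\mathbb E\,\mathcal E(\Upsilon_j(X^{(1)}),\delta_Z)=\bar{\mathcal E}(\Upsilon_j,\Upsilon_\pi)+\int G(\Upsilon_\pi)\,db.$$

The selected candidate has inaccuracy at most $\mathrm{OPT}+2\max_j|\hat S_j-S_j|$.

**Bias.** Summing the Poisson series gives

$$\chi(x):=b(x)\,\mathbb E\hat a_l(x)=1-e^{-\lambda}\mathsf J_0(2\sqrt{\theta\lambda}),$$

where $\mathsf J_0$ is the Bessel function of order zero. The classical bound $|\mathsf J_0(y)|\le\min\{1,\sqrt{2/(\pi y)}\}$ implies $0\le\chi\le2$. Together with Hölder's inequality, it also gives

$$\sum_xb(x)|1-\chi(x)|\le(\theta n)^{-1/4}\sum_xb(x)^{3/4}\le\{K_N/(\theta n)\}^{1/4}.$$

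Independence of the batches yields

$$\mathbb E\hat S_j=\mathbb E\Big\{\mathcal E(\Upsilon_j(X^{(1)}),\delta_{Z_m})\prod_{l=2}^m\chi(X^{(l)})\Big\}.$$

The law of $X^{(l)}$ is at most $Cb$, and $\mathcal E(P,\delta_z)$ is $2$-Lipschitz in $z$. Therefore

$$|\mathbb E\hat S_j-S_j|\le\gamma^m+m2^mC\{K_N/(\theta n)\}^{1/4}=\gamma^m+o(1).$$

**Variance.** From $\theta^i/i!\le2^{-i}e^{2\theta}$ we obtain

$$|h(i)|\le\frac{2e^{2\theta}}{i+1},\qquad|h(i+1)-h(i)|\le\frac{3e^{2\theta}}{(i+1)^2}.$$

For $J\sim$ Poisson$(\lambda)$, we have $\mathbb E(J+1)^{-k}\le\min(1,k!/\lambda^k)$. The Poisson Poincaré inequality states that $\operatorname{Var}h(J)\le\lambda\,\mathbb E\{h(J+1)-h(J)\}^2$. Hence, for some $1\le A\lesssim e^{4\theta}=n^{1/(2m)}$,

$$\mathbb E\hat a_l(x)^2\le\frac{A}{\bar b(x)^2},\qquad\operatorname{Var}\hat a_l(x)\le\frac{A}{n\bar b(x)^3}.\tag{17}$$

Set $\hat a_1=u_0=1$, and define

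$$u_l(x)=\frac1n\sum_{t\in\mathcal D_l}\mathbf 1\{X_t'=x\}\,|\hat a_l(X_t)|\,u_{l-1}(X_t),\qquad U_l=\sum_x\frac{u_l^2}{\bar b},\qquad V_l=\sum_xb\,\hat a_l^2u_{l-1}^2.$$

Let $\mathcal F_l$ be generated by $(\hat a_i,\mathcal D_i)_{i\le l}$, and condition on $\mathcal F_{l-1}$ and $\hat a_l$. The mean of $u_l(x)$ is at most $Cb(x)\sqrt{V_l}$, and these means sum to at most $\sqrt{V_l}$. The variances sum to at most $V_l/n$. Thus the conditional mean of $U_l$ is at most $(C+1)V_l$. Also $V_1=1$, and (17) gives $\mathbb E(V_l|\mathcal F_{l-1})\le AU_{l-1}$ for $l\ge2$. By induction,

$$\mathbb EU_l\le\{(C+1)A\}^l.$$

Next, $\mathbb E(\hat S_j|\mathcal F_l)=n^{-1}\sum_{t\in\mathcal D_l}\hat a_l(X_t)f_l(X_t,R_t,X_t')$, where $f_l$ is $\mathcal F_{l-1}$-measurable and $|f_l(x,\cdot,\cdot)|\le2^mu_{l-1}(x)$. The variables $\hat a_l(x)$ are independent across $x$. For $l\ge2$, the law of total variance and (17) bound the conditional variance of the $l$-th martingale increment by

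$$4^m\Big\{\frac{\mathbb E(V_l|\mathcal F_{l-1})}n+\sum_xb^2u_{l-1}^2\operatorname{Var}\hat a_l\Big\}\le\frac{2\cdot4^mAU_{l-1}}n.$$

The first increment has variance at most $4^m/n$. Hence $\operatorname{Var}\hat S_j\le2m\{4(C+1)A\}^m/n=O(n^{-1/2})$.

For every fixed $m$, the expected inaccuracy is thus at most $\mathrm{OPT}+2\gamma^m+o(1)$, uniformly over candidates and instances. Letting $m\to\infty$ slowly enough proves the theorem. ∎

### B.4 Proof Of Proposition 4.3

Take states $0,1,2$ with masses $1-2/C$, $1/C$ and $1/C$. State $0$ moves to state $1$ with reward zero. State $2$ is absorbing with reward zero. State $1$ pays $R_{\max}$, moves to state $2$ with probability $p$, and otherwise stays. Assumption 2.1 holds.

Compare $p=1-\gamma$ with $p=(1-\gamma)(1+u)$, where

$$u^2=\frac{\gamma C\log(1/(4\delta))}{(1-\gamma)N}\le1.$$

The candidates are the return distributions of these two instances.

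Let $H=R_{\max}/(1-\gamma)$. The mean returns from state $0$ are $\gamma H/(1+\gamma)$ and $\gamma H/(1+\gamma+\gamma u)$. They differ by at least $\gamma^2Hu/6$. For laws on $[0,H]$, Cauchy–Schwarz shows that $\mathcal E$ is at least $2/H$ times the squared difference of the means. The candidates are therefore at least $\gamma^4Hu^2/36$ apart in $\bar{\mathcal E}$.

The Kullback–Leibler divergence between the samples is at most $N(1-\gamma)u^2/(\gamma C)=\log(1/(4\delta))$. By the Bretagnolle–Huber inequality, every test errs with probability at least $\frac14e^{-\mathrm{KL}}\ge\delta$ on one of the instances. Apply this to the test that picks the candidate nearest to $\hat\Upsilon$. When it errs, the inaccuracy is at least $\gamma^4Hu^2/144$. The claim follows from $\gamma^5/144\ge1/5000$. ∎
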